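\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\step}[1]{\par\smallskip\noindent\textsc{#1}.}

\title{A Linear Lower Bound on the Mixed Price of Anarchy of\\
All Finite Ad Auctions with Advertiser-Chosen Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On price-comparison websites, each ad shows a price chosen by its advertiser, and its click probability depends on the lowest price on the page. Castiglioni et al.\ (AAAI 2022) proved that the VCG and GSP auctions then have a \emph{Price of Anarchy} (PoA) of at least $m$, the number of slots, and asked whether the inefficiency can be reduced while advertisers keep control of their prices. We show that, for mixed Nash equilibria under complete information, it cannot be reduced by more than a factor of two. The result covers every one-shot mechanism with finite message spaces, or with compact message spaces and continuous rules, whatever its allocation rule and payments. Each of them has a PoA of at least $m/(2+\varepsilon)$ in a suitable market with doubly exponentially many advertisers. We also prove a bound of $\Omega(m\log\log m/\log m)$ with only $4m^2$ advertisers and exponentially many prices, and a bound of $\Omega(\min\{K,m/\log K\})$ with only $K\le m$ prices and exponentially many advertisers. The proofs use fixed-point and Borsuk--Ulam arguments to find types at which the advertisers fail to coordinate their prices. In contrast, a PoA close to $1$ is achievable if the mechanism chooses the prices. It is also achievable for pure equilibria, given at least three advertisers of whom at least two can make a profit.
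\end{abstract}

\section{Introduction}

A user who looks for a hotel room on a comparison website sees several ads for nearly the same product, each with its price. The publisher decides which ads appear, while the advertisers decide the prices. A cheap ad draws clicks away from the others, so the page is valuable to the advertisers only if their prices fit together.

\citet{CFGMR} model this situation by letting the click probability of an ad depend on its own price and on the lowest displayed price. They show that a mechanism that also sets the prices can maximize the social welfare truthfully. When the advertisers set the prices and do not overbid, the \emph{Price of Anarchy} (PoA) with $m$ slots is exactly $m$ under VCG payments and at least $m$ under GSP payments. They ask whether this inefficiency can be reduced without taking the prices away from the advertisers. Their own modified mechanism collects one more number from each advertiser and improves the revenue of the best equilibrium, but its PoA is unbounded. Later, \citet{LiLei} characterized the single-slot auctions with display prices in which costs are reported truthfully. We know of no published lower bound on the PoA in this model that goes beyond specific mechanisms.

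In this paper, we prove lower bounds that hold for all one-shot mechanisms with finite message spaces, and more generally for those with compact message spaces and continuous rules. We call such mechanisms \emph{regular}. They may randomize, pay subsidies, and ask each advertiser about her competitors. As in the original work, the advertisers know each other's types. Hence all of them can compute the optimal prices, and lack of information is no obstacle.

Our main result is that there is a market in which every regular mechanism has a mixed Nash equilibrium, for some types, whose welfare is at most a $(2+\varepsilon)/m$ fraction of the optimum. Selling a single slot guarantees essentially a $1/m$ fraction. In the worst case, then, no regular mechanism is substantially more than twice as good as one that leaves all slots but one empty. If the mechanism also depends continuously on the click probabilities, the factor of two disappears and the optimal PoA is exactly $m$.

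The market in the main result is doubly exponential in size, but either the number of advertisers or the number of prices can be made small. With $4m^2$ advertisers and exponentially many prices, the PoA is still $\Omega(m\log\log m/\log m)$. With $K$ prices and no limit on the number of advertisers, the optimal PoA is $\Theta(K)$ whenever $K\ln K\le m$.

Two positive results, obtained by adapting known constructions, identify the source of the loss. A continuous mechanism that sets the prices itself has a PoA close to $1$. A finite mechanism that leaves the prices to the advertisers can make all \emph{pure} equilibria nearly optimal, if there are at least three advertisers and at least two can make a profit. The loss therefore comes from advertisers randomizing over prices.

Lower bounds for whole classes of mechanisms are known in other settings. \citet{Roughgarden} derives them from communication complexity, for approximate equilibria of mechanisms with a bounded number of messages. Here a type consists of two numbers, the number of messages is unrestricted, and the equilibria are exact. \citet{FGL} treat all scheduling mechanisms by means of a monotonicity property of pure equilibria, an approach that our result on pure equilibria rules out. In implementation theory, \citet{Jackson} showed by example that finite mechanisms may be unable to avoid undesirable mixed equilibria. On the other hand, \citet{AM} showed that such equilibria can be removed, at an arbitrarily small loss, when there are finitely many types and the designer controls the outcome. In our setting the types form a continuum and the agents control part of the outcome.

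Our method is closest to the topological lower bounds for replicable learning \citep{CMY,DPVV,CCMY}. These show that a randomized algorithm must spread its output over many answers on some input. We apply this idea to the equilibria of a mechanism, which need not be unique or depend continuously on the types. Moreover, it is not enough for us that many prices are used. We need that no price attracts more than a few of the advertisers who value it.

\section{Formal Model}

We use the model of \citet{CFGMR} with a finite set $P$ of $K$ positive prices. There are $n\ge2$ agents, forming the set $N$, and $m$ slots with prominences $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. Agent $i$ has a \emph{quality} $q_i(p,p_{\min})\in[0,1]$, defined for $p\ge p_{\min}$, which is nonincreasing in her price $p$ and nondecreasing in the lowest displayed price $p_{\min}$. We call $(N,\lambda,P,q)$ a \emph{market}. The market is known to the designer.

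The \emph{type} of agent $i$ is $\theta_i=(\alpha_i,c_i)\in\Theta=[0,1]\times[0,\max P]$, consisting of her conversion probability and her cost. An \emph{instance} is a market together with a type profile. The types are known to the agents but not to the designer.

An \emph{outcome} $o$ specifies a price $p_i\in P$ for each agent and an injective assignment $f$ of some of the agents to slots. The set $O$ of outcomes is finite. The click probability of agent $i$ is $\kappa_i(o)=\lambda_{f(i)}q_i(p_i,p_{\min})$ if she is displayed, and $0$ otherwise. Her value is $v_i(o)=\kappa_i(o)\,\alpha_i(p_i-c_i)$, and her utility is her value minus her payment. The \emph{social welfare} is $\SW=\sum_i v_i$, its maximum over $O$ is $\OPT$, and the \emph{revenue} $\Rev$ is the sum of the payments. The \emph{stand-alone value} of agent $i$ is
\[
w_i=\max_{p\in P}\ \lambda_1\,q_i(p,p)\,\alpha_i(p-c_i)\ \ge 0 .
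\]
Removing an ad cannot lower the click probability of another one. Thus, for every outcome $o$,
\begin{equation}\label{eq:basic}
\kappa_i(o)\le\lambda_1q_i(p_i,p_i),\qquad v_i(o)\le w_i,\qquad
\sum_i\max\{v_i(o),0\}\le\OPT\le m\max_i w_i .
\end{equation}

A finite mechanism might fail merely because the values are too small for its precision. To exclude this, we consider only \emph{normalized} instances, in which $w_i\le1$ for all $i$ and $\OPT\ge1$. This restriction strengthens the lower bounds. The PoA of a mechanism in a market is the supremum of $\OPT/\E[\SW]$ over all normalized instances and all their mixed Nash equilibria. Throughout, $\varepsilon\in(0,1)$ is arbitrary.

\section{Mechanisms}

\subsection{Regular Mechanisms}

\begin{definition}
A \emph{regular mechanism} for a market consists of:
\begin{enumerate}
\item a nonempty compact metric space $A_i$ of messages for each agent $i$, together with a continuous map $p_i\colon A_i\to P$ giving the price \emph{quoted} by each message;
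\item for each profile $a\in A=\prod_iA_i$, a lottery over assignments and an expected payment $\pi_i(a)\in\R$ for each agent, all continuous in $a$.
\end{enumerate}
The agents send their messages simultaneously, and then the assignment is drawn. If agent $i$ is displayed, her price is $p_i(a_i)$.
\end{definition}

For finite message spaces the continuity requirements are vacuous. The definition thus covers every sealed-bid auction with advertiser-chosen prices and bids of bounded length, including the finite-precision versions of all the indirect-revelation mechanisms of \citet{CFGMR}. We require neither individual rationality nor budget balance, and the mechanism may be tailored to the market in any way.

Since the qualities are estimated from data, one may also want the mechanism to be insensitive to small changes in them. Fix $N$, $\lambda$, and $P$. A \emph{quality-continuous} mechanism is a family of regular mechanisms, one for each $q$, with common message spaces and price maps, whose lotteries and payments are jointly continuous in $(q,a)$.

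We write $\Sigma=\prod_i\Delta(A_i)$ for the set of mixed profiles. It is convex, and compact in the weak topology. Expected utilities and the probabilities of quoting each price are continuous on it.

\subsection{Overbidding}

Bad equilibria are often discarded because agents overbid in them. Suppose that a closed set $C_i\subseteq\Theta\times A_i$ lists the acceptable messages of each type, for instance those that do not overbid. Suppose also that the restriction is harmless, in the sense that every type has an acceptable best response to every mixed profile of the others.

Then Theorems~\ref{thm:main}--\ref{thm:agents} below remain true for equilibria that use only acceptable messages. Indeed, their proofs use no property of the utilities except continuity, so we may subtract from the utility of agent $i$ the distance from $(\theta_i,a_i)$ to $C_i$. This leaves her best-response utility unchanged. Her best responses in the modified game are therefore exactly her acceptable best responses in the original game.

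\section{Performance of Regular Mechanisms}

Table~\ref{tab:bounds} collects our bounds. The proofs not given in the main text are in the appendix.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l||c|c}
Mechanisms & Size of the hard market & Lower bound & Upper bound\\ \hline\hline
quality-continuous & $n=m$, $K=\lceil m^2/\varepsilon\rceil$ & $m/(1+\varepsilon)$ & $m+\varepsilon$\\ \hline
regular & $n$, $K$ doubly exponential in $m$ & $m/(2+\varepsilon)$ & $m+\varepsilon$\\ \hline
regular & $K\le m$, $n\le m2^K$ & $\frac18\min\{K,m/\ln K\}$ & $2K+\varepsilon$\\ \hline
regular & $n=4m^2$, $K=\binom nm$ & $\Omega(m\log\log m/\log m)$ & $m+\varepsilon$\\ \hline
\end{tabular}
\caption{Bounds on the mixed PoA. Each lower bound holds for every mechanism in the class. Each upper bound is achieved, in every market, by some mechanism in the class.}
\label{tab:bounds}
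\end{table}

\subsection{Hard Markets and Hard Types}

All our markets have the \emph{only-min} qualities of \citet{CFGMR}, under which users click only on the cheapest ads. They are described by weights $r_{iz}\in[0,1]$, for $i\in N$ and $z\in[K]=\{1,\dots,K\}$, and by a number $\eta\in(0,1)$. All prominences are $1$, the prices are $\eta^{-1},\dots,\eta^{-K}$, and
\[
q_i(\eta^{-z},p_{\min})=
\begin{cases}
\eta^{z}\,\bigl(\eta+(1-\eta)\,r_{iz}\bigr) & \text{if } p_{\min}=\eta^{-z},\\
0 & \text{if } p_{\min}<\eta^{-z}.
\end{cases}
\]
These qualities have the required monotonicity. In addition, $q_i(p,p)$ is nonincreasing in $p$.

All costs are $0$, so that $w_i\le1$. Let $z_i$ be the index of the price quoted by agent $i$. The \emph{load} of price $z$ and its mean under a mixed profile $\sigma$ are
\[
L_z=\sum_{i:\,z_i=z}\alpha_i\,r_{iz},\qquad \mu_z=\E_\sigma[L_z].
\]
Only the ads at the lowest displayed price have positive value. Hence, whatever the mechanism does,
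\begin{equation}\label{eq:load}
\SW\le\max_zL_z+m\eta,\qquad\text{while}\qquad
\OPT\ge\sum_{i\in I}\alpha_ir_{iz}\quad\text{for all $z$ and all $|I|\le m$.}
\end{equation}
Given sets $S_1,\dots,S_K\subseteq N$, the \emph{market of these sets} has $r_{iz}=1$ if $i\in S_z$ and $r_{iz}=0$ otherwise.

No single instance is hard for all mechanisms, since a mechanism can be built around one outcome. We therefore choose the instance and the equilibrium together. To do so, we add a fictitious player who selects the instance, in the manner of the price player of \citet{AD}.

\begin{lemma}\label{lem:fix}
Let $Y\subseteq\R^d$ be nonempty, compact, and convex. Let the utilities $u_i\colon Y\times A\to\R$ and the map $\Phi\colon Y\times\Sigma\to\R^d$ be continuous. Then there are $y\in Y$ and a Nash equilibrium $\sigma$ of the game $u(y,\cdot)$ such that $y$ minimizes $y'\mapsto\langle y',\Phi(y,\sigma)\rangle$ over $Y$.
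\end{lemma}

\begin{proof}
Map $(y,\sigma)$ to the set of pairs $(y',\sigma')$ in which $y'$ minimizes $\langle\cdot,\Phi(y,\sigma)\rangle$ and each $\sigma'_i$ is a best response to $\sigma_{-i}$ in the game $u(y,\cdot)$. This correspondence on the compact convex set $Y\times\Sigma$ has a closed graph and nonempty convex values. By the extension of Kakutani's theorem to locally convex spaces \citep{Glicksberg}, it has a fixed point.
\end{proof}

When $Y$ is a simplex, the lemma says that $y_z>0$ only if $\Phi_z$ is a smallest coordinate of $\Phi$. In particular, $\Phi_z$ is then at most the average coordinate. For a product of simplices, this holds in each factor.

\subsection{Price of Anarchy of Quality-continuous Mechanisms}

The simplest application lets the fictitious player choose the qualities. She makes valuable only the prices that the agents quote least often.

\begin{theorem}\label{thm:cont}
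Let $n=m\ge2$ and let all prominences be $1$. There is a set of $K=\lceil m^2/\varepsilon\rceil$ prices such that every quality-continuous mechanism has a PoA of at least $m/(1+\varepsilon)$ for some qualities, which are the same for all agents.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/(2m)$ and $\alpha_i=1$ for all $i$. For $y\in Y=\Delta([K])$, let $r_{iz}=y_z/\max_{z'}y_{z'}$. Then $\OPT=m$. Apply Lemma~\ref{lem:fix} with $\Phi_z=\sum_i\Pr_\sigma[z_i=z]$. Since $\sum_z\Phi_z=m$, we get an equilibrium in which $\Phi_z\le m/K$ whenever $y_z>0$.

If $y_z=0$, then $L_z=0$. If $k$ agents quote price $z$, then $L_z\le k\le1+\binom k2$. The agents randomize independently, so the expected number of pairs quoting $z$ is at most $\Phi_z^2/2$. By \eqref{eq:load},
\[
\E[\SW]\le1+\sum_{z:\,y_z>0}\frac{\Phi_z^2}{2}+m\eta\le1+\frac{m^2}{2K}+\frac\varepsilon2\le1+\varepsilon.\qedhere
\]
\end{proof}

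\subsection{Price of Anarchy of All Regular Mechanisms}

A mechanism that depends discontinuously on $q$ escapes this argument, since it can pick one best price and forbid the others. To defeat all regular mechanisms, we must fix the market and vary only the types. The difficulty is that an agent whose type affects the optimal price is also an agent who can coordinate with others. We arrange the agents in groups of rapidly growing size. In each group, the fictitious player gives a positive value only to agents whom the earlier groups are unlikely to anticipate.

\begin{theorem}\label{thm:main}
For every $m\ge3$, there is a market with $m$ slots in which every regular mechanism has a PoA of at least $m/(2+\varepsilon)$.
\end{theorem}

\begin{proof}
\textsc{Setting}. The agents form disjoint groups $G_1,\dots,G_m$. Writing $n_j=|G_1|+\dots+|G_j|$, we set
\[
|G_1|=1,\qquad |G_j|=\bigl\lceil 2m^3n_{j-1}^2/\varepsilon\bigr\rceil\quad\text{for } j\ge2 .
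\]
Let $S_1,\dots,S_K$ be all the sets with exactly one agent from each group. Take the market of these sets with $\eta=\varepsilon/(2m)$, and fix any regular mechanism.

\step{Choice of the types} Let $Y=\prod_j\Delta(G_j)$. For $y\in Y$ and $i\in G_j$, let
\[
\alpha_i=\frac{y_i}{\max_{h\in G_j}y_h},\qquad
\Phi_i=\sum_{h\in G_1\cup\dots\cup G_{j-1}}\Pr\nolimits_\sigma\bigl[i\in S_{z_h}\bigr].
\]
Both are continuous. Every $S_z$ meets $G_j$ exactly once, so $\sum_{i\in G_j}\Phi_i=n_{j-1}$. Lemma~\ref{lem:fix} gives types and an equilibrium $\sigma$ such that, for every $j\ge2$,
\begin{equation}\label{eq:rare}
i\in G_j\ \text{ and }\ \alpha_i>0\qquad\Longrightarrow\qquad\Phi_i\le n_{j-1}/|G_j| .
\end{equation}

\step{Optimal social welfare} Each group contains an agent with $\alpha_i=1$. One such agent from each group gives one of the sets $S_z$, and so $\OPT=m$.

\step{Social welfare in equilibrium} Let $i_j(z)$ be the member of $S_z$ in $G_j$. For $j<k$ and $h\in G_1\cup\dots\cup G_{j-1}$, let $E_{h,j,k}$ be the event that agent $i_j(z_h)$ quotes the same price as $h$ and that $\alpha_{i_k(z_h)}>0$. If $L_z>2$, then three members of $S_z$ with positive $\alpha_i$ quote price $z$. They lie in different groups, so one of these events occurs.

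Condition on $z_h=z$, and write $i=i_j(z)$ and $i'=i_k(z)$. If $\alpha_{i'}=0$, then $E_{h,j,k}$ does not occur. Otherwise, since $i$ and $h$ randomize independently, its conditional probability is
\[
\Pr[z_i=z]\le\Pr\bigl[i'\in S_{z_i}\bigr]\le\Phi_{i'}\le n_{k-1}/|G_k| .
\]
The first inequality holds because $i'\in S_z$, the second because $i$ lies in an earlier group than $i'$, and the third by \eqref{eq:rare}.

There are at most $m^2$ pairs $(j,k)$, and at most $n_{k-1}$ choices of $h$ for each. Hence
\[
\Pr\Bigl[\max_zL_z>2\Bigr]\le m^2\max_{k\ge2}\frac{n_{k-1}^2}{|G_k|}\le\frac{\varepsilon}{2m}.
\]
No load exceeds $m$, so \eqref{eq:load} gives $\E[\SW]\le2+\varepsilon/2+m\eta=2+\varepsilon$.
\end{proof}

\subsection{Price of Anarchy with Few Prices or Few Agents}

A publisher could try to ease coordination by using a coarse price grid. The next theorem shows that $m$ prices already force a loss of order $m/\log m$.

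\begin{restatable}{theorem}{thmprices}\label{thm:prices}
For all $2\le K\le m$, there is a market with $m$ slots, $K$ prices, and at most $m2^K$ agents in which every regular mechanism has a PoA of at least $\frac18\min\{K,\,m/\ln K\}$.
\end{restatable}

A nearly linear loss also occurs with polynomially many agents.

\begin{restatable}{theorem}{thmagents}\label{thm:agents}
For every $m\ge2$, there is a market with $m$ slots, $n=4m^2$ agents, and $\binom nm$ prices in which every regular mechanism has a PoA of at least
\[
\frac{m\,\ln(1+\ln 2m)}{5\ln 2m}.
\]
\end{restatable}

The proof replaces the fictitious player with a Borsuk--Ulam argument. We consider more than $2m$ instances at once, arranged so that each agent has a positive value in at most two of them. These arrangements are parametrized by a sphere of dimension $2n-1$. Across all the instances of an arrangement, a price has mean load above $2$ at most $n$ times. If every equilibrium of every instance with $m$ agents of value $1$ had such a price, we could map the sphere to a space of lower dimension while respecting a cyclic symmetry. We show that this is impossible, even though the equilibria cannot be selected continuously.

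\subsection{Upper Bounds}

The first two parts of the next theorem give the last column of Table~\ref{tab:bounds}. The third shows that compactness and continuity cause no loss by themselves. Parts (a) and (c) use the truthful exponential mechanism of \citet{HK}. Part (b) uses the standard deviation to half of one's value \citep{LPL,ST}.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
In every market:
\begin{enumerate}
\item[(a)] a regular mechanism that does not depend on $q$ has a PoA of at most $m+\varepsilon$;
\item[(b)] a finite regular mechanism has a PoA of at most $2K+\varepsilon$;
\item[(c)] a direct-revelation mechanism with continuous rules, which chooses the prices itself, has a PoA of at most $1+\varepsilon$.
\end{enumerate}
\end{restatable}

\section{A Better PoA for Pure Equilibria}

The bad equilibria exhibited by \citet{CFGMR} are pure. We now show that no lower bound for all regular mechanisms could be proved with pure equilibria in our instances. We adapt the mechanism of \citet{Maskin}, with a modulo game in place of an integer game \citep{Saijo} and with personalized fees as a certificate of efficiency \citep[cf.][]{NS}.

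Let $n\ge3$ and $\delta=\varepsilon/(2n)$. A \emph{proposal} $(o,t)$ consists of an outcome $o$ and a fee $t_i(o')$ for each agent $i$ and each outcome $o'$. The fees are multiples of $\delta$ in $[0,1+\delta]$, with $t_i(o')=0$ when $i$ is not displayed in $o'$, and they satisfy
\begin{equation}\label{eq:proposal}
\sum_it_i(o)\ge\sum_it_i(o')-\varepsilon\qquad\text{for all } o'\in O .
\end{equation}
An agent either \emph{endorses} a proposal $(o,t)$ and quotes her price in $o$, or \emph{objects} with a pair $(o',k)\in O\times\Z_n$ and quotes her price in $o'$. The rules are as follows, and all payments not mentioned are zero.
\begin{enumerate}
\item If all agents endorse the same $(o,t)$, the outcome is $o$ and each agent $i$ pays $t_i(o)$.
\item Suppose that exactly $n-1$ agents endorse the same $(o,t)$, and let $i$ be the remaining agent. If $i$ objects with $(o',k)$, she pays $t_i(o')$ and is displayed alone in slot~$1$, with the probability that makes her click probability equal to $\kappa_i(o')$. This is possible by \eqref{eq:basic}. If she endorses another proposal, nothing is displayed.
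\item Otherwise, the agent whose index is congruent modulo $n$ to the sum of the submitted numbers $k$ is displayed alone in slot~$1$.
\end{enumerate}
The mechanism is finite and its payments are nonnegative. Each agent can secure a nonnegative utility by objecting with an outcome that displays no ad and gives her the price $\max P$.

\begin{restatable}{theorem}{thmpure}\label{thm:pure}
In every normalized instance with $n\ge3$, this mechanism has a pure equilibrium with $\Rev\ge(1-\varepsilon)\OPT$. If at least two agents have $w_i>0$, every pure equilibrium has $\SW\ge(1-\varepsilon)\OPT$.
\end{restatable}

The best equilibrium thus collects almost the entire surplus, whereas the modified mechanism of \citet{CFGMR} is shown to match the revenue of the direct VCG mechanism. Our messages are far too long for practical use. The interest of the mechanism lies in the comparison with Theorem~\ref{thm:main}: in one and the same instance, all its pure equilibria are nearly optimal and one of its mixed equilibria loses a factor of $m/(2+\varepsilon)$.

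\section{Conclusions and Future Work}

For mixed equilibria, the linear PoA of VCG and GSP with price displaying is shared by every regular mechanism. The best worst-case guarantee lies between $m/2$ and $m$, and it equals $m$ for quality-continuous mechanisms. The lower bounds extend to correlated and coarse correlated equilibria, since these include the mixed ones.

Our bounds are worst-case statements. The hard types depend on the mechanism, and we do not claim that they form a set of positive measure. The proofs also do not cover mechanisms that announce a random draw before the bids, run over several rounds, or combine infinite message spaces with discontinuous rules. It would be interesting to know whether a public random draw is enough for a constant PoA. Two quantitative questions also remain. One is the exact constant between $1/2$ and $1$. The other is the optimal PoA when both the number of agents and the number of prices are polynomial in $m$.

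\appendix
\section{Omitted Proofs}

We first bound the maximum load in terms of the mean loads, by the usual exponential-moment argument.

\begin{lemma}\label{lem:bins}
Let $\bar\alpha,\bar\mu>0$ and $R\ge1$. Suppose that $\alpha_i\le\bar\alpha$ for all $i$, that $\mu_z\le\bar\mu$ for all $z$, and that $\sum_z\mu_z\le R\bar\mu$. Then, for every $t>0$,
\[
\E\Bigl[\max_zL_z\Bigr]\le\frac{\bar\alpha\ln R+(e^t-1)\,\bar\mu}{t}.
\]
\end{lemma}

\begin{proof}
Let $\gamma=(e^t-1)/\bar\alpha$. Each $L_z/\bar\alpha$ is a sum of independent variables $X\in[0,1]$, and each of these satisfies $e^{tX}\le1+(e^t-1)X$. Hence $\E[e^{tL_z/\bar\alpha}]\le e^{\gamma\mu_z}$. By convexity, $e^{\gamma\mu_z}-1\le(\mu_z/\bar\mu)(e^{\gamma\bar\mu}-1)$. Since the loads are nonnegative, Jensen's inequality gives
\[
\exp\Bigl(\frac{t}{\bar\alpha}\,\E\bigl[\max_zL_z\bigr]\Bigr)
\le1+\sum_z\bigl(\E[e^{tL_z/\bar\alpha}]-1\bigr)
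\le1+R\,(e^{\gamma\bar\mu}-1)\le R\,e^{\gamma\bar\mu}.
\]
Taking logarithms proves the claim.
\end{proof}

\thmprices*

\begin{proof}
\textsc{Setting}. Let $d=\lfloor m/K\rfloor$, so that $m/2\le dK\le m$. For each nonempty $T\subseteq[K]$, there are $d$ agents of \emph{class} $T$. Let $S_z$ consist of the agents whose class contains $z$. Take the market of these sets with $\eta=1/(2mK)$, and fix any regular mechanism.

\step{Choice of the types} For $y\in Y=\Delta([K])$, let $\hat y=y/\max_zy_z$. Give each agent of class $T$ the conversion probability
\[
\alpha_T=\max\Bigl\{0,\ \min_{z\in T}\hat y_z-\max_{z\notin T}\hat y_z\Bigr\},
\]
where a maximum over the empty set is $0$. This is continuous in $y$. It is the length of the set of $\tau\in(0,1]$ for which $\{z:\hat y_z\ge\tau\}=T$. Therefore $\sum_T\alpha_T=1$, and at most $K$ classes have $\alpha_T>0$. Each such class lies in the support of $y$ and contains every maximizer of $y$.

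Apply Lemma~\ref{lem:fix} with
\[
\Phi_z=\mu_z+d\sum_{T:\,\min T=z}\alpha_T .
\]
We have $\sum_z\mu_z\le\sum_i\alpha_i=d$, and so $\sum_z\Phi_z\le2d$. We obtain types and an equilibrium in which $\Phi_z\le2d/K$ whenever $y_z>0$.

\step{Optimal social welfare} At most $dK\le m$ agents have $\alpha_i>0$. All of them belong to $S_z$ if $z$ maximizes $y$. By \eqref{eq:load}, $\OPT\ge d\ge1$.

\step{Social welfare in equilibrium} If $y_z=0$, all members of $S_z$ have $\alpha_i=0$, and so $\mu_z=0$. Hence $\mu_z\le2d/K$ for every $z$. If $\alpha_T>0$, then $y_{\min T}>0$, and so $\alpha_T\le\Phi_{\min T}/d\le2/K$. Apply Lemma~\ref{lem:bins} with $\bar\alpha=2/K$, $\bar\mu=2d/K$, $R=K$, and $t=1$. Together with \eqref{eq:load}, it gives
\[
\frac{\E[\SW]}{\OPT}\le\frac{2\ln K}{dK}+\frac{2(e-1)}{K}+\frac1{2K}
\le\frac{4\ln K}{m}+\frac4K\le8\max\Bigl\{\frac{\ln K}{m},\frac1K\Bigr\}.\qedhere
\]
\end{proof}

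For Theorem~\ref{thm:agents}, let $s$ be an odd prime and $\omega=\exp(2\pi\sqrt{-1}/s)$. The group $\Z_s$ acts on $\C^n$, and on its unit sphere $\Sph^{2n-1}$, through multiplication by powers of $\omega$. A map is \emph{equivariant} if it is continuous and commutes with the action. We use two classical facts.

\begin{enumerate}
\item[(F1)] Let $\Z_s$ act orthogonally on a Euclidean space $W$, with fixed subspace $W_0\neq\{0\}$. Let $\Omega\subset W$ be a bounded, open, convex, invariant neighborhood of $0$, and let $F\colon\overline\Omega\to W$ be equivariant and nonzero on $\partial\Omega$. Then the Brouwer degrees satisfy $\deg(F,\Omega,0)\equiv\deg(F|_{W_0},\Omega\cap W_0,0)\pmod s$ \citep[see][]{tD,KB}.
\item[(F2)] A finite simplicial complex of dimension at most $k$ with a free simplicial $\Z_s$-action has an equivariant map to every $(k-1)$-connected $\Z_s$-space \citep[Section~6.2]{Matousek}.
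\end{enumerate}

There is no equivariant map from $\Sph^{2n-1}$ to $\Sph^{2n-3}$ \citep[see][]{Dold}. We need a version of this statement in which the map may also depend on a fixed point.

\begin{lemma}\label{lem:BU}
Let $\Z_s$ act orthogonally on a Euclidean space $V$, with fixed subspace $V_0\ne\{0\}$. Let $D\subset V$ be nonempty, compact, convex, and invariant, and let $\Psi\colon\Sph^{2n-1}\times D\to D$ be equivariant. Then there is no equivariant map from
\[
Z=\bigl\{(x,v)\in\Sph^{2n-1}\times D:\ \Psi(x,v)=v\bigr\}
\]
to $\Sph^{2n-3}\subset\C^{n-1}$.
\end{lemma}

\begin{proof}
Suppose that such a map exists. Let $B\subset V$ be a closed ball centered at $0$ whose interior contains $D$. By Tietze's theorem, the map extends to a continuous map $H_0\colon\Sph^{2n-1}\times B\to\C^{n-1}$. The average $H(\xi)=\frac1s\sum_{g\in\Z_s}\omega^{-g}H_0(g\cdot\xi)$ is an equivariant extension, and it is nonzero on $Z$. Extend $\Psi$ to $\Sph^{2n-1}\times B$ by first projecting $v$ to its nearest point in $D$. This extension is equivariant and takes values in $D$, so the solutions of $\Psi(x,v)=v$ are still the points of $Z$.

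Let $\overline\Omega$ be the product of the closed unit ball of $\C^n$ with $B$. For $t\in[0,1]$, $x\in\Sph^{2n-1}$, and $v\in B$, define
\[
F(tx,v)=\bigl(t\,H(x,v),\ 0,\ v-t\,\Psi(x,v)\bigr)\in\C^{n-1}\times\C\times V .
\]
Since $H$ and $\Psi$ are bounded, $F$ is well defined and continuous at $t=0$. It is equivariant.

The map $F$ has no zero on $\partial\Omega$. If $v\in\partial B$, then $v\ne t\Psi(x,v)$, because the latter point lies in the interior of $B$. If $t=1$ and $v=\Psi(x,v)$, then $(x,v)\in Z$, and so $H(x,v)\ne0$.

The image of $F$ lies in a proper subspace of $\C^n\times V$, so $\deg(F,\Omega,0)=0$. On the fixed subspace $\{0\}\times V_0$, the map $F$ is the identity and has degree $1$. This contradicts (F1).
\end{proof}

\thmagents*

\begin{proof}
\textsc{Setting}. Let $S_1,\dots,S_K$ be all the $m$-element subsets of $N$. Take the market of these sets with $\eta=1/m$, and fix any regular mechanism. Call $\alpha\in[0,1]^n$ \emph{full} if at least $m$ of its coordinates equal $1$. A full $\alpha$ has $\OPT=m$. We prove the following claim.
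\begin{quote}
There are a full $\alpha$ and an equilibrium $\sigma$ for $\alpha$ such that $\mu_z\le2$ for all $z$.
\end{quote}

\step{Social welfare in equilibrium} Assume the claim, and let $\Lambda=\ln2m$. We have $\sum_z\mu_z\le n$. Apply Lemma~\ref{lem:bins} with $\bar\alpha=1$, $\bar\mu=2$, $R=2m^2$, and $t=\ln(1+\Lambda)$. Since $\ln R\le2\Lambda$ and $\ln(1+\Lambda)\le\Lambda$, inequality \eqref{eq:load} gives
\[
\E[\SW]\le\frac{4\Lambda}{\ln(1+\Lambda)}+1\le\frac{5\Lambda}{\ln(1+\Lambda)} .
\]
This is the stated bound. It remains to prove the claim.

\step{Reduction to finite message spaces} Suppose that the claim holds when all $A_i$ are finite. In general, restrict each $A_i$ to a finite $(1/k)$-dense subset, and let $(\alpha^{(k)},\sigma^{(k)})$ be the pair given by the claim. By compactness, a subsequence converges to some $(\alpha,\sigma)$. Fullness and the inequalities $\mu_z\le2$ are closed conditions. Every message is a limit of messages from the finite subsets, and expected utilities are jointly continuous, so $\sigma$ is an equilibrium for $\alpha$. From now on, we assume that the $A_i$ are finite and, for a contradiction, that the claim is false.

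\step{A symmetric family of instances} By Bertrand's postulate, there is a prime $s$ with $2m<s\le4m$. Define the continuous function $\rho\colon\C\to\R_{\ge0}$ by $\rho(0)=0$ and
\[
\rho(\zeta)=|\zeta|\,\max\Bigl\{0,\ 1-\frac{s\,|\arg\zeta|}{2\pi}\Bigr\},\qquad\arg\zeta\in(-\pi,\pi].
\]
For $\zeta\ne0$, the number $\rho(\omega^{-g}\zeta)$ is positive for exactly one or two $g\in\Z_s$. To each $x\in\Sph^{2n-1}$ we associate $s$ vectors $\alpha^g(x)\in[0,1]^n$, one for each $g\in\Z_s$, by
\[
\alpha^g_i(x)=\frac{\rho(\omega^{-g}x_i)}{\max_{g',i'}\rho(\omega^{-g'}x_{i'})}.
\]
They are continuous in $x$ and satisfy $\alpha^g(\omega x)=\alpha^{g-1}(x)$. At least one of them has a coordinate equal to $1$. Each agent has a positive coordinate in at most two of them.

\step{Equilibria as fixed points} Let $\Gamma\colon[0,1]^n\times\Sigma\to\Sigma$ be the map of \citet{Nash}. It adds to each probability $\sigma_i(a_i)$ the positive part of the gain that agent $i$, with conversion probability $\alpha_i$, obtains by deviating to $a_i$, and then renormalizes. It is continuous, and $\Gamma(\alpha,\sigma)=\sigma$ exactly when $\sigma$ is an equilibrium for $\alpha$.

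Let $V=(\prod_i\R^{A_i})^s$ and $D=\Sigma^s$. The generator of $\Z_s$ acts on $V$ by the cyclic shift $(\sigma^g)_g\mapsto(\sigma^{g-1})_g$, which fixes the diagonal. The map
\[
\Psi\bigl(x,(\sigma^g)_g\bigr)=\bigl(\Gamma(\alpha^g(x),\sigma^g)\bigr)_g
\]
is equivariant. Its set $Z$ in Lemma~\ref{lem:BU} consists of the points at which each $\sigma^g$ is an equilibrium for $\alpha^g(x)$.

\step{Labels} A \emph{label} is an element of the disjoint union $\mathcal L=N\sqcup[K]$. At a point of $Z$, let $\alpha^g_{(m)}$ be the $m$-th largest coordinate of $\alpha^g=\alpha^g(x)$, and let $\mu_z^g$ be the mean load of price $z$ under $(\alpha^g,\sigma^g)$. Define $\varphi\in\R_{\ge0}^{\mathcal L\times\Z_s}$ by
\[
\varphi_{i,g}=\max\{0,\ \alpha^g_i-\alpha^g_{(m)}\}\quad(i\in N),\qquad
\varphi_{z,g}=\max\{0,\ \mu^g_z-2\}\quad(z\in[K]).
\]
This vector depends continuously on the point of $Z$, and the group action shifts its index $g$. It has three properties.
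\begin{enumerate}
\item \emph{It is nonzero.} Choose $g$ such that $\alpha^g$ has a coordinate equal to $1$. If $\alpha^g$ is not full, then $\varphi_{i,g}>0$ for that coordinate $i$. If it is full, then $\varphi_{z,g}>0$ for some $z$, because the claim is false.
\item \emph{No label is positive for all $g$.} If $\varphi_{i,g}>0$, then $\alpha_i^g>0$, which holds for at most two $g$. If $\varphi_{z,g}>0$, then $\alpha^g_i>0$ for some $i\in S_z$, which holds for at most $2m<s$ values of $g$.
\item \emph{At most $2n-2$ coordinates are positive.} For each $g$, at most $m-1$ agents have $\varphi_{i,g}>0$. Moreover, $\sum_{g,z}\mu_z^g\le\sum_{g,i}\alpha_i^g\le2n$, so at most $n$ pairs $(z,g)$ have $\varphi_{z,g}>0$. The total is at most $n+s(m-1)\le n+4m^2-4m\le2n-2$.
\end{enumerate}

\step{The contradiction} Let $\mathcal K$ be the simplicial complex on $\mathcal L\times\Z_s$ whose faces are the sets of at most $2n-2$ vertices that contain no complete orbit $\{\ell\}\times\Z_s$. By the three properties, $\varphi/\|\varphi\|_1$ is an equivariant map from $Z$ to $\mathcal K$.

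The action on $\mathcal K$ is free. Indeed, since $s$ is prime, a point fixed by a nonzero element is fixed by the whole group, and its support would then contain a complete orbit. The dimension of $\mathcal K$ is at most $2n-3$, and $\Sph^{2n-3}$ is $(2n-4)$-connected. By (F2), $\mathcal K$ maps equivariantly to $\Sph^{2n-3}$. The composition of the two maps contradicts Lemma~\ref{lem:BU}.
\end{proof}

\thmupper*

\begin{proof}
\textsc{Selling one slot}. Fix $\tau>0$. Agent $i$ sends a price $p$ and a bid $\beta_i\in[0,1]$. She is displayed alone in slot~$1$ with probability $\xi_i(\beta)=e^{\beta_i/\tau}/\sum_he^{\beta_h/\tau}$. Her expected payment is $\beta_i\xi_i(\beta)-\int_0^{\beta_i}\xi_i(t,\beta_{-i})\,dt$.

Since $\xi_i>0$, every best response quotes a price that attains $w_i$. At such a price, the derivative of her utility in $\beta_i$ is $(w_i-\beta_i)\,\partial\xi_i/\partial\beta_i$, and $\partial\xi_i/\partial\beta_i>0$. Thus $\beta_i=w_i$ in every equilibrium. Writing $\mathcal H$ for the entropy, we get
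\[
\E[\SW]=\sum_i\xi_iw_i=\tau\ln\sum_ie^{w_i/\tau}-\tau\mathcal H(\xi)\ge\max_iw_i-\tau\ln n\ge\frac{\OPT}m-\tau\ln n .
\]
As $\OPT\ge1$, part (a) follows for a small $\tau$ that depends only on $n$, $m$, and $\varepsilon$.

\step{Drawing one price} Fix $\delta>0$. Agent $i$ sends a price and a bid $\beta_i\in\delta\Z\cap[0,\max P]$. The mechanism draws a price uniformly from $P$ and fills the slots, in order of bids, with the agents who quoted it. The agent $i$ in slot $j$ pays $\lambda_j\beta_i$. Let $B^p_j$ be the $j$-th highest bid among the agents quoting $p$, or $0$ if there is none. The expected revenue at a given profile is $\frac1K\sum_{p,j}\lambda_jB_j^p$.

Fix an optimal outcome $o^*$, and consider an agent $i$ with $v_i(o^*)>0$, who has slot $j$ and price $p$ in $o^*$. Let $b=q_i(p,p)\alpha_i(p-c_i)$, so that $\lambda_jb\ge v_i(o^*)$. Suppose that she deviates from a given profile by quoting $p$ and bidding $b/2$, rounded down to the grid. If her bid exceeds the value of $B^p_j$ at that profile, her expected utility is at least $\lambda_jb/(2K)$. Otherwise $B^p_j\ge b/2-\delta$, and her utility is nonnegative. In both cases it is at least
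\[
\frac1K\Bigl(\frac{v_i(o^*)}2-\delta-\lambda_jB_j^p\Bigr).
\]
Every other agent can secure a nonnegative utility by quoting $\max P$ and bidding $0$. Different agents have different slots in $o^*$. Summing the equilibrium conditions therefore gives
\[
\E[\SW]-\E[\Rev]\ge\frac1K\Bigl(\frac{\OPT}2-m\delta\Bigr)-\E[\Rev].
\]
Part (b) follows for a small $\delta$.

\step{Letting the mechanism choose the prices} Each agent reports a type in $\Theta$, which defines a declared valuation $\hat v_i$. The mechanism draws an outcome from the lottery $\nu(o)\propto\exp(\sum_h\hat v_h(o)/\tau)$ and charges
\[
\pi_i=\tau\ln\sum_o\exp\Bigl(\sum_{h\ne i}\hat v_h(o)/\tau\Bigr)-\E_\nu\Bigl[\sum_{h\ne i}\hat v_h\Bigr]-\tau\mathcal H(\nu).
\]
Let $\nu^i$ be the lottery that would result if $i$ reported truthfully. Her utility equals a term independent of her report, minus $\tau$ times the Kullback--Leibler divergence $\mathrm{KL}(\nu\,\|\,\nu^i)$. The divergence vanishes exactly when $\hat v_i-v_i$ is constant on $O$. Both valuations vanish when no ad is displayed, so this means $\hat v_i=v_i$. In every equilibrium, the declared valuations are thus the true ones. As in part (a), $\E[\SW]\ge\OPT-\tau\ln|O|$, and part (c) follows for a small $\tau$.
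\end{proof}

\thmpure*

\begin{proof}
\textsc{Revenue of the best equilibrium}. Let $o$ be an optimal outcome. By \eqref{eq:basic}, $v_i(o)\ge0$ for all $i$. Let $t_i(o)$ be $v_i(o)$ rounded down to a multiple of $\delta$. For $o'\ne o$, let $t_i(o')$ be $\max\{v_i(o'),0\}$ rounded up. Again by \eqref{eq:basic},
\[
\sum_it_i(o')\le\OPT+n\delta\le\sum_it_i(o)+\varepsilon,
\]
so $(o,t)$ is a proposal. If all agents endorse it, each has a nonnegative utility. An agent who objects with $o$ keeps the same utility, and any other deviation yields at most $0$. This is therefore a pure equilibrium. Its revenue is at least $\OPT-\varepsilon/2\ge(1-\varepsilon)\OPT$.

\step{Social welfare of every pure equilibrium} Consider a profile that falls under rule~2 or rule~3, and let $i$ be the agent singled out by that rule. Some agent $h\ne i$ has $w_h>0$, and her utility is $0$. The agents other than $h$ do not all endorse the same proposal. Under rule~3 this holds by definition. Under rule~2 it holds because they include $i$ and, as $n\ge3$, an agent who endorses a proposal that $i$ does not. Any objection by $h$ therefore leads to rule~3. By choosing her price and her number $k$ suitably, she obtains $w_h>0$. So the profile is not an equilibrium.

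Hence, in every pure equilibrium, all agents endorse the same $(o,t)$. Let $o^*$ be optimal. No agent gains by objecting with $o^*$, so $v_i(o)-t_i(o)\ge v_i(o^*)-t_i(o^*)$ for all $i$. Summing over $i$ and using \eqref{eq:proposal} gives $\SW\ge\OPT-\varepsilon\ge(1-\varepsilon)\OPT$.
\end{proof}

\end{document}
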